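# ONE SAMPLE SUFFICES: AFFINE MAXIMIZERS EARN A SIXTH OF THE OPTIMAL WELFARE UNDER LOG-CONCAVE PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Affine maximizers are a standard tool for learning truthful auctions, yet little is known about the revenue that a learned boosting function can guarantee. We introduce the *Twin Affine Maximizer* (TAM), a deterministic affine maximizer with unit weights whose boosting function is an explicit function of one sampled type profile. For independent buyers with log-concave priors, TAM earns at least 1/6 of the optimal welfare in every combinatorial auction. The numbers of buyers and goods are arbitrary, goods may be complements, and each buyer's values may be correlated. The same analysis shows that VCG with $r$ copies of each buyer earns a $1-1/H_r$ fraction of the optimal welfare, where $H_r$ is the harmonic number. For $r=2$, this carries the constant 1/3 of Hartline and Roughgarden from one dimension to every dimension. Both constants are tight, and we also determine them for heavy-tailed priors. The proofs rest on two sharp inequalities between revenue and information rent, which we obtain by geometric localization.

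## 1 INTRODUCTION

Affine maximizer auctions (AMAs) are truthful for every choice of their parameters, which makes them a natural search space for automated mechanism design [10, 12, 23]. The recent Neural Affine Maximizer (NAM, [1]) replaces their finite menus by a boosting function on the whole outcome space. It trains this function on thousands of samples and performs well in experiments with additive buyers. Two questions remain behind this approach. Does a high-revenue boosting function exist in a general auction? Can it be learned from a number of samples that does not grow with the dimension?

Some assumption on the prior is unavoidable. With arbitrarily correlated values, deterministic mechanisms may earn a vanishing fraction of the optimal revenue [3, 17], and learning may require exponentially many samples [13]. The main constant-factor guarantees assume independent goods and exclude complements [6, 25]. For buyers with a *single* private value, a shape condition on the prior is enough. Under monotone hazard rates, VCG with duplicate buyers earns a third of the optimal welfare [18], and one sample yields a constant fraction [11]. Those arguments rely on threshold payments, which have no direct counterpart when a buyer chooses among many bundles.

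We show that a shape condition is enough in every dimension. The **Twin Affine Maximizer** (TAM) draws one sampled twin for each buyer. It boosts an outcome by the value that the twins of the unserved buyers could obtain from what is left. For independent log-concave priors, TAM earns 1/6 of the optimal welfare. In particular, deterministic unit-weight AMAs are within a factor of 6 of the best randomized Bayesian mechanism. To our knowledge, this is the first constant-factor revenue guarantee for combinatorial auctions that allows both unrestricted complements and correlated values.

The main ingredient concerns one log-concave buyer facing an arbitrary menu. If she obtains positive utility with probability $q$, then her expected payment is at least $\ln(1/q)$ times her expected utility. This inequality and a companion to it show that the one-dimensional exponential distribution is the worst case for our guarantees. They also give a black-box reduction from revenue to welfare that allows correlation among buyers. Appendix A discusses further related work.

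## 2 PRELIMINARY

**Auction Model** There are $n$ buyers. Buyer $i$ has a finite set $\mathcal B_i$ of possible awards, such as bundles of goods, including the empty award $\emptyset$. The feasible outcomes form a nonempty set $\mathcal X\subseteq\prod_i\mathcal B_i$. We only require that replacing one buyer's award by $\emptyset$ preserves feasibility.

Buyer $i$ has a private type $t_i\in\mathbb R_+^d$, quasi-linear utility, and valuation
$$v_i(b;t_i)=\max_{a\in A_i(b)}\langle t_i,a\rangle .$$
Here $A_i(b)\subset\mathbb R^d_+$ is a known, finite, nonempty set, and $A_i(\emptyset)=\{0\}$. With one coordinate per bundle, this describes every nonnegative combinatorial valuation. Additive, unit-demand, XOS and positive hypergraph valuations also fit, with their usual weights as the type.

Types are drawn independently, $t_i\sim\mathcal F_i$, except in Theorem 5.2(a). The benchmark is the first-best welfare
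$$\mathrm{FB}=\mathbb E\Big[\max_{\boldsymbol x\in\mathcal X}\sum_i v_i(x_i;t_i)\Big].$$
It bounds the revenue of every individually rational (IR) mechanism, including Bayesian ones. Throughout, *truthful* means truthful in dominant strategies.

**Affine Maximizer Auctions** A boosting function $\lambda:\mathcal X\to\mathbb R$ defines a unit-weight AMA. The auction selects an outcome $\boldsymbol x$ attaining
$$W(\boldsymbol t)=\max_{\boldsymbol x\in\mathcal X}\Big\{\sum_i v_i(x_i;t_i)+\lambda(\boldsymbol x)\Big\}.$$
It charges buyer $i$ the amount $v_i(x_i;t_i)-W(\boldsymbol t)+W(\boldsymbol t[-i])$, where $\boldsymbol t[-i]$ is $\boldsymbol t$ with $t_i$ replaced by $0$. Every such auction is truthful and IR [1, 23]. VCG is the case $\lambda=0$.

**Priors** We use the concavity classes of Borell [2].

**Definition 2.1** (Concave Priors)**.** Let $0<\xi<1$. A probability measure $\mu$ is *$(-\xi)$-concave* if
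$$\mu(\theta A+(1-\theta)A')^{-\xi}\le\theta\,\mu(A)^{-\xi}+(1-\theta)\,\mu(A')^{-\xi}$$
for all $\theta\in[0,1]$ and all compact sets $A,A'$ of positive measure. For $\xi=0$, replace $\mu(\cdot)^{-\xi}$ by $-\ln\mu(\cdot)$. Such measures are called *log-concave*.

Log-concave priors include point masses, uniform distributions on convex bodies, and Gaussians with any covariance restricted to the orthant. They are closed under products and affine maps. Positive $\xi$ allows polynomial tails. For example, a multivariate Student distribution with $k>1$ degrees of freedom, restricted to the orthant, is $(-1/k)$-concave. All these priors have finite means.

## 3 TWIN AFFINE MAXIMIZER

This section defines TAM and states the main results. All proofs are in Appendix B.

### 3.1 Definition

Draw one profile $\tilde{\boldsymbol t}$ from the prior, independently of the buyers' types. We call $\tilde t_i$ the *twin* of buyer $i$. TAM is the AMA with boosting function
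$$\lambda^{\rm TAM}(\boldsymbol x)=\max\Big\{\sum_{i:\,x_i=\emptyset}v_i(y_i;\tilde t_i)\ :\ \boldsymbol y\in\mathcal X,\ y_i=x_i\text{ whenever }x_i\ne\emptyset\Big\}.$$

**Proposition 3.1.** *For TAM,*
$$W(\boldsymbol t)=\max_{\boldsymbol y\in\mathcal X}\sum_i\max\{v_i(y_i;t_i),\,v_i(y_i;\tilde t_i)\}.\tag{1}$$
*Let $\boldsymbol y$ be the first maximizer of (1) in a fixed order on $\mathcal X$. Set $x_i=y_i$ if $v_i(y_i;t_i)\ge v_i(y_i;\tilde t_i)$, and $x_i=\emptyset$ otherwise. Then $\boldsymbol x$ attains $W(\boldsymbol t)$.*

We use this outcome as TAM's tie-breaking rule.

### 3.2 Connection between TAM, NAM and VCG

In the additive model of [1], TAM is induced by a concave boosting function on the allocation polytope [1, Theorem 3.2]. It is therefore an NAM that needs no training. Running it takes $n+1$ maximizations of the form (1). These are matching problems for unit-demand buyers, but they can be hard in general.

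TAM also simulates competition. In the *$r$-copy market*, buyer $i$ is replaced by $r$ independent buyers with prior $\mathcal F_i$. An outcome consists of some $\boldsymbol y\in\mathcal X$ and, for each $i$, one copy who receives $y_i$. By (1), TAM runs VCG in the 2-copy market and discards whatever the twins win.

### 3.3 Revenue Guarantees

**Theorem 3.2** (Main Theorem)**.** *Suppose that every $\mathcal F_i$ is $(-\xi)$-concave, where $0\le\xi<1$. In expectation over the sample and the types,*
$$\mathrm{Rev}(\mathrm{TAM})\ \ge\ \frac{1-\xi}{2(3-\xi)}\,\mathrm{FB}.$$
*For log-concave priors the bound is $\mathrm{FB}/6$.*

By averaging, some fixed sample gives a deterministic unit-weight AMA with the same guarantee.

For $r\ge2$, let $H_r=\sum_{j=1}^r1/j$ and define
$$c_{r,0}=H_r-1,\qquad c_{r,\xi}=\frac{1-\xi}{\xi}\Big(1-\prod_{j=2}^r\Big(1-\frac\xi j\Big)\Big)\quad\text{for }\xi>0.$$
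In particular, $c_{2,\xi}=(1-\xi)/2$.

**Theorem 3.3.** *Under the same assumption, VCG in the $r$-copy market earns at least a $c_{r,\xi}/(1+c_{r,\xi})$ fraction of its own expected welfare, and hence of $\mathrm{FB}$. For log-concave priors this fraction is $1-1/H_r$.*

## 4 ANALYZING TWIN AFFINE MAXIMIZERS

A buyer's value is the sum of her payment and her utility, or *rent*. It therefore suffices to show that each buyer's expected payment is at least $c_{r,\xi}$ times her expected rent.

### 4.1 Menus with Entry Fees

A *menu* is a closed set $\mathcal M\subset\mathbb R^d_+\times\mathbb R_+$ of entries $(a,\pi)$ that contains $(0,0)$ and whose vectors $a$ are bounded. Let
$$u(t)=\max_{(a,\pi)\in\mathcal M}\{\langle t,a\rangle-\pi\},$$
and let $p(t)$ be the lowest price among the maximizers. For $t\sim\mu$ and an entry fee $s\ge0$, define
$$q(s)=\Pr[u(t)>s],\qquad U(s)=\mathbb E[(u(t)-s)^+],\qquad R(s)=\mathbb E\big[(p(t)+s)\mathbf 1\{u(t)>s\}\big].$$
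These are the entry probability, the rent and the revenue when ties are broken against the seller.

### 4.2 Bounding Rent by Revenue

**Step 1: Reduction to One Buyer.** A buyer's rival copies act as a random entry fee.

**Lemma 4.1.** *Consider one copy of buyer $i$ under VCG in the $r$-copy market, or buyer $i$ under TAM with $r=2$. Fix the types of all copies and twins of the other buyers. Then there is a menu for which, with $\mu=\mathcal F_i$, her expected rent is $\mathbb E\,U(\sigma)$ and her expected payment is at least $\mathbb E\,R(\sigma)$. Here $\sigma$ is the maximum of $r-1$ independent draws of $u(t)$.*

**Step 2: Two Inequalities.** We have no control over this menu, so we need bounds that hold for all menus. For $\tau\in(0,1]$, let
$$\Lambda(\tau)=\frac{1-\tau^\xi}{\xi}\quad\text{if }\xi>0,\qquad \Lambda(\tau)=\ln\frac1\tau\quad\text{if }\xi=0.$$
This function is decreasing, and $\Lambda(1)=0$.

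**Theorem 4.2** (Revenue–Rent Inequalities)**.** *Let $\mu$ be $(-\xi)$-concave on $\mathbb R^d_+$, where $0\le\xi<1$. For every menu:*

*(a) $R(s)\ge(1-\xi)\,\Lambda(\tau)\,U(s)$ for all $s\ge0$ and $\tau\in(0,1]$ with $q(s)\le\tau$.*

*(b) $R(s)\,|q'(s)|\ge q(s)^2\Lambda(q(s))$ for almost every $s$ with $0<q(s)<1$.*

Part (a) bounds the rent of the types who enter. Part (b) says that if revenue is small, a slightly higher fee excludes many more types.

**Step 3: Localization.** Once an upper bound on the entry probability is fixed, both inequalities can be written as linear inequalities in $\mu$. The localization method of Lovász and Simonovits [19] then reduces them to priors supported on a segment. On a segment, the entering types form at most two tails. On each tail, the menu gives the same rent as a combination of posted prices and earns at least as much. We use the following form of localization.

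**Theorem 4.3** (Fradelizi and Guédon [15])**.** *Let $0\le\xi<1$, let $K\subset\mathbb R^d$ be compact and convex, and let $\psi,\varphi:K\to\mathbb R$ be bounded and upper semicontinuous. Consider the $(-\xi)$-concave probability measures $\nu$ on $K$ with $\int\psi\,d\nu\ge0$. If there are any, then the maximum of $\int\varphi\,d\nu$ among them is attained by one supported on a point or a segment.*

**Step 4: Mixing the Inequalities.** A suitable mixture of (a) and (b) gives the exact constant.

**Proposition 4.4.** *In the setting of Theorem 4.2, let $\sigma$ be the maximum of $r-1$ independent draws of $u(t)$. Then $\mathbb E\,R(\sigma)\ge c_{r,\xi}\,\mathbb E\,U(\sigma)$.*

For example, let $r=2$ and $\xi=0$, and suppose that $u(t)$ has a density. Giving weight $1/2$ to each inequality yields
$$\mathbb E\,R(\sigma)=\int R\,|q'|\ \ge\ \frac12\int U\ln\frac1q\,|q'|+\frac12\int q^2\ln\frac1q\ =\ \frac12\int q(1-q)=\frac12\,\mathbb E\,U(\sigma).$$

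## 5 TIGHTNESS AND EXTENSIONS

### 5.1 Tightness

The one-dimensional example of Hartline and Roughgarden [18] adapts to show that our constants are exact.

**Proposition 5.1.** *Let $0\le\xi<1$ and $r\ge2$.*

*(a) The constants in Theorems 3.2 and 3.3 cannot be increased, even if $\mathrm{FB}$ is replaced by the optimal truthful revenue of the original market.*

*(b) No mechanism guarantees more than a $(1-\xi)^{1/\xi}$ fraction of $\mathrm{FB}$, read as $1/e$ when $\xi=0$.*

Since $(1-\xi)^{1/\xi}\le1-\xi$, TAM has the optimal dependence on $\xi$ up to a constant factor. No positive fraction is possible at $\xi=1$.

### 5.2 Correlated Buyers and a Black-Box Reduction

Let $M$ be a truthful, IR, possibly randomized mechanism with nonnegative payments. To *add entry fees*, choose $s_i\ge0$ without using buyer $i$'s report, and run $M$. If buyer $i$'s reported expected utility is at least $s_i$, she keeps her award and pays an additional $s_i$. Otherwise she receives nothing and pays nothing. The result is feasible, truthful and IR, although it need not be an AMA.

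**Theorem 5.2.** *(a) Suppose that the conditional law of $t_i$ given $\boldsymbol t_{-i}$ is almost surely log-concave for each $i$. This holds whenever the joint prior has a log-concave density. Then suitable entry fees yield revenue at least $1/4$ of the expected welfare of $M$.*

*(b) For independent log-concave priors, one sample and $n$ additional evaluations of $M$ suffice to obtain $1/5$.*

Table 1: Guaranteed fractions of FB. The one-dimensional results hold under hazard-rate conditions, which are weaker than Definition 2.1 on the line.

| Mechanism | One dimension | Any dimension (this work) |
|---|---|---|
| TAM, $\xi=0$ | 1/6 (follows from [18]) | **1/6**, tight |
| VCG with duplicates, $\xi=0$ | 1/3 [18] | **1/3**, tight |
| VCG with duplicates, $\xi>0$ | $\frac{1-\xi}{3-\xi}$ [9] | $\frac{1-\xi}{3-\xi}$, tight |
| VCG with reserves or fees, one sample, $\xi=0$ | 1/4 [11] | 1/5 |
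| VCG with reserves or fees, known prior, $\xi=0$ | $1/e$ [11] | 1/4 |

### 5.3 The Cost of Discretization

TAM describes its boosts implicitly, as NAM does. An explicit list of outcomes would have to be exponentially long.

**Proposition 5.3.** *Consider $n$ additive buyers and $m$ goods with independent exponential values. An AMA with $L$ candidate lotteries that earns $\mathrm{FB}/6$ must have $L\ge(n^{1/12}/2)^m$.*

## 6 CONCLUSIONS AND DISCUSSIONS

For independent log-concave buyers, one sample determines a boosting function whose revenue is a constant fraction of the first best. Neither the dimension nor the structure of the valuations affects the constant. For additive buyers, a constant already follows from selling each good separately. The new cases are those in which goods interact through valuations or feasibility constraints.

The guarantee has limits. It holds in expectation over the sample, and TAM requires exact welfare maximization. Among the benchmarks of [1], the uniform prior satisfies Theorem 3.2 and the correlated prior satisfies Theorem 5.2(a). The Beta, irregular and Bernoulli priors satisfy neither.

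Two questions remain open. The best log-concave guarantee lies in $[1/6,1/e]$ for AMAs and in $[1/4,1/e]$ for truthful mechanisms, and we have not determined either value. We also do not know whether AMAs keep a constant guarantee when buyers are correlated and the joint prior is log-concave.

# APPENDIX

## A FURTHER RELATED WORKS

**Duplicates and Single Samples.** The closest results are one-dimensional. Building on Bulow and Klemperer [4], Hartline and Roughgarden [18] introduced the market with duplicates and proved the constant 1/3. Cole and Rao [9] extended it to heavier tails. Using a sample in place of a competitor is the idea of Dhangwatnotai et al. [11]. TAM combines these ideas, and our contribution is their analysis for multi-dimensional types. Earlier multi-dimensional versions treat unit-demand [22] or additive [16] buyers with independent goods. Recent single-sample results for richer valuations, such as [8], concern welfare.

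**Simple Multi-Good Auctions.** Entry fees that depend on rival bids appear in Yao [25], and fees set from a sample appear in Goldner and Karlin [16]. Pricing against a conditional prior goes back to Ronen [21]. Theorem 5.2 uses these three devices. Known guarantees for complements [14] and for Markov random fields [5] weaken as the interaction between goods grows. Yin [26] constructs the optimal Bayesian auction for additive buyers with independent uniform values.

**Affine Maximizers.** Sandholm and Likhodedov [23] give logarithmic guarantees for additive buyers and for unlimited supply. Sun et al. [24] show that deterministic AMAs can lose an unbounded factor when buyers are correlated.

**Convex Geometry.** Caplin and Nalebuff [7] applied Borell's classes to multi-dimensional preferences. Theorem 4.2 is related to the dilation inequality of Lovász and Simonovits [19], which bounds the mass outside dilates of a symmetric convex set. We follow their strategy of localizing while controlling the mass of one convex set.

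## B OMITTED PROOFS

### B.1 Proof of Proposition 3.1

*Proof.* Take $\boldsymbol x\in\mathcal X$, and let $\boldsymbol y$ attain $\lambda^{\rm TAM}(\boldsymbol x)$. The boosted welfare of $\boldsymbol x$ equals
$$\sum_{i:\,x_i\ne\emptyset}v_i(y_i;t_i)+\sum_{i:\,x_i=\emptyset}v_i(y_i;\tilde t_i),$$
which is at most the right side of (1).

Conversely, let $\boldsymbol y$ and $\boldsymbol x$ be as in the statement. Then $\boldsymbol x$ is feasible, and $\boldsymbol y$ is a candidate in the definition of $\lambda^{\rm TAM}(\boldsymbol x)$. For this pair, the displayed sum equals the right side of (1). □

### B.2 Proof of Lemma 4.1

*Proof.* Write $t_k^1,\dots,t_k^r$ for the copies of buyer $k$. Under TAM these are $t_k$ and $\tilde t_k$. We study the buyer with type $t_i^1$. Let
$$O(\boldsymbol y)=\sum_{k\ne i}\max_l v_k(y_k;t_k^l),\qquad O^*=\max_{\boldsymbol y\in\mathcal X}O(\boldsymbol y),$$
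$$\mathcal M=\{(a,\ O^*-O(\boldsymbol y)):\ \boldsymbol y\in\mathcal X,\ a\in A_i(y_i)\}.$$
This set contains $(0,0)$, because emptying $y_i$ does not change $O(\boldsymbol y)$. It does not depend on $t_i^1,\dots,t_i^r$.

Put $\sigma=\max_{l\ge2}u(t_i^l)$. In both mechanisms, the maximized objective is $O^*+\max\{u(t_i^1),\sigma\}$. Replacing $t_i^1$ by $0$ changes it to $O^*+\sigma$. The buyer's utility is therefore $(u(t_i^1)-\sigma)^+$.

If $u(t_i^1)\le\sigma$, her utility is zero, so her payment equals her value and is nonnegative. If $u(t_i^1)>\sigma$, the selected $\boldsymbol y$ satisfies
$$v_i(y_i;t_i^1)-(O^*-O(\boldsymbol y))=u(t_i^1),$$
and she values $y_i$ strictly more than her rival copies do. She then receives $y_i$ and pays
$$O^*-O(\boldsymbol y)+\sigma\ \ge\ p(t_i^1)+\sigma.$$
Since $t_i^1$ is independent of $\sigma$, taking expectations proves the lemma. □

### B.3 Proof of Theorem 4.2

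*Proof.* The function $u$ is nonnegative, convex and Lipschitz. Since $u\ge0$, we have $0\le p(t)\le C\|t\|$ for some constant $C$. The function $p$ is lower semicontinuous. Indeed, if $t_k\to t$, then the cheapest optimal entries at $t_k$ are bounded, and each of their limit points is optimal at $t$.

**Step (i): Reduction to segments.** Fix $s_0\ge0$ and $q_0$ with $q(s_0)<q_0<1$. Call a probability measure $\nu$ *admissible* if it is $(-\xi)$-concave, is supported on a point or a segment in $\mathbb R^d_+$, and satisfies $\nu(u>s_0)\le q_0$.

Let $\varphi$ be upper semicontinuous with $|\varphi(t)|\le C'(1+\|t\|)$. We claim that
$$\int\varphi\,d\nu\le0\ \text{ for all admissible }\nu\quad\Longrightarrow\quad\int\varphi\,d\mu\le0.\tag{2}$$
Let $\mu_T$ be $\mu$ conditioned on $K=[0,T]^d$. This measure is $(-\xi)$-concave, and $\mu_T(u>s_0)\le q_0$ for large $T$. The function $\psi=\mathbf 1\{u\le s_0\}-(1-q_0)$ is upper semicontinuous. Theorem 4.3 therefore gives $\int\varphi\,d\mu_T\le0$. Dominated convergence as $T\to\infty$ proves (2).

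Both functions $\varphi$ used below vanish on $\{u\le s_0\}$. Every admissible point mass lies in this set, so only segments need to be checked.

**Step (ii): Posted prices on a segment.** Let $\nu$ be admissible, with support
$$t(z)=(1-z)t^0+zt^1,\qquad z\in[0,1],$$
where $t^0\ne t^1$. By Borell's characterization [2], the parameter $z$ has a density $f$ that is positive and continuous on $(0,1)$. Let $\bar F(z)=\int_z^1f$ and $h=\bar F^{-\xi}\Lambda(\bar F)$. Thus $h=(\bar F^{-\xi}-1)/\xi$ for $\xi>0$, and $h=-\ln\bar F$ for $\xi=0$.

Applying Definition 2.1 to intervals $[z,1]$ shows that $h$ is convex. Since $h(0)=0$,
$$f(z)\bar F(z)^{-1-\xi}=h'(z)\ge h(\zeta)/\zeta\qquad\text{for }0<\zeta\le z<1.$$
Taking $z=\zeta$ gives (3) below. Multiplying by $\bar F(z)$ and integrating over $z\in[\zeta,1]$ gives (4):
$$\zeta f(\zeta)\ge\bar F(\zeta)\,\Lambda(\bar F(\zeta)),\tag{3}$$
$$\zeta\bar F(\zeta)\ge(1-\xi)\,\Lambda(\bar F(\zeta))\int_\zeta^1\bar F(z)\,dz.\tag{4}$$

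**Step (iii): Menus on a segment.** Let $w(z)=u(t(z))$, and fix $s\ge s_0$. The set $\{w\le s\}$ is a closed interval of positive mass. Its complement consists of a left tail and a right tail, either of which may be empty. Write $q_\pm,U_\pm,R_\pm$ for their contributions to $q(s),U(s),R(s)$ under $\nu$. We treat the right tail. The left tail is handled by exchanging $t^0$ and $t^1$.

Suppose the right tail is $(\beta,1]$. Then $0<\beta<1$ and $w(\beta)=s$. By convexity,
$$w(z)-s=\int(z-\zeta)^+\,\eta(d\zeta)\qquad\text{for }z\in[\beta,1],$$
where $\eta$ is a nonnegative measure on $[\beta,1)$ with mass $w'(\beta+)$ at $\beta$.

Let $z\in(\beta,1)$ be a point where $w$ is differentiable, and let $(a,\pi)$ be optimal at $t(z)$. Then $w'(z)=\langle t^1-t^0,a\rangle$, so
$$\pi=\langle t^0,a\rangle+zw'(z)-w(z).$$
Because $\langle t^0,a\rangle\ge0$,
$$p(t(z))+s\ \ge\ zw'(z)-(w(z)-s)=\int\zeta\,\mathbf 1\{\zeta<z\}\,\eta(d\zeta).$$
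Integrating over the tail yields
$$R_+\ge\int\zeta\bar F(\zeta)\,\eta(d\zeta),\qquad U_+=\int\Big(\int_\zeta^1\bar F\Big)\eta(d\zeta).\tag{5}$$
For $\zeta\ge\beta$ we have $\bar F(\zeta)\le q_0$. Hence (4) and (5) imply
$$R_+\ge(1-\xi)\Lambda(q_0)\,U_+.\tag{6}$$

On the right component of $\{w>s_0\}$, the function $w$ is strictly increasing and locally bi-Lipschitz. This component therefore contributes a density $\rho_+$ to the law of $w$ on $(s_0,\infty)$. For almost every $s$ with a nonempty right tail, $\rho_+(s)=f(\beta)/w'(\beta+)$.

Keeping only the atom at $\beta$ in (5) gives $R_+\ge w'(\beta+)\,\beta\,q_+$. By (3),
$$R_+\rho_+\ge q_+\,\beta f(\beta)\ge q_+^2\Lambda(q_0).$$
The AM–GM inequality now gives, for every $\theta>0$ and almost every $s>s_0$,
$$R_+/\theta+\theta\rho_+\ge2\sqrt{\Lambda(q_0)}\,q_+.\tag{7}$$
Inequalities (6) and (7) hold trivially for an empty tail.

**Step (iv): Proof of (a).** The case $\tau=1$ is trivial. Otherwise take $s_0=s$, $q_0\in(\tau,1)$, and
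$$\varphi=(1-\xi)\Lambda(q_0)(u-s)^+-(p+s)\mathbf 1\{u>s\}.$$
The subtracted term is a product of nonnegative lower semicontinuous functions, so $\varphi$ is upper semicontinuous. Adding (6) over the two tails verifies the hypothesis of (2). Thus $R(s)\ge(1-\xi)\Lambda(q_0)U(s)$. Let $q_0\downarrow\tau$.

**Step (v): Proof of (b).** Fix $s_0,q_0$ as in Step (i), and fix $\theta>0$. Let $\chi\ge0$ be continuous with compact support in $(s_0,\infty)$. Define
$$\varphi(t)=\int_0^{u(t)}\chi(s)\Big(2\sqrt{\Lambda(q_0)}-\frac{p(t)+s}{\theta}\Big)ds-\theta\chi(u(t)).$$
This is a continuous function minus a nonnegative continuous multiple of $p$, so it is upper semicontinuous. Add (7) over the two tails and integrate against $\chi$. By Fubini's theorem, the result is $\int\varphi\,d\nu\le0$. Then (2) gives
$$\theta\,\mathbb E_\mu[\chi(u)]\ge\int\chi(s)\Big(2\sqrt{\Lambda(q_0)}\,q(s)-R(s)/\theta\Big)ds.$$
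As $\chi$ is arbitrary, this is an inequality between measures on $(s_0,\infty)$. Differentiating them gives
$$\theta|q'(s)|+R(s)/\theta\ge2\sqrt{\Lambda(q_0)}\,q(s)\qquad\text{for almost every }s>s_0.$$
Outside one null set, this holds for all eligible rational triples $(s_0,q_0,\theta)$.

Take $s>0$ outside that set, with $q$ differentiable at $s$ and $0<q(s)<1$. Let $s_0\uparrow s$ and $q_0\downarrow q(s)$, and then take the infimum over $\theta$. We obtain
$$2\sqrt{R(s)|q'(s)|}\ge2\sqrt{\Lambda(q(s))}\,q(s),$$
which is (b). □

### B.4 Proof of Proposition 4.4

*Proof.* Write $\alpha=1-\xi$ and $c=c_{r,\xi}$. Let $g(\tau)=(r-1)(1-\tau)^{r-2}$, the density of the minimum of $r-1$ independent uniform variables.

**Step (i): The mixing weights.** We have
$$\int_0^1\tau^\alpha g(\tau)\,(\alpha\Lambda(\tau)-c)\,d\tau=0.\tag{8}$$
Indeed, under the $\mathrm{Beta}(2-\xi,r-1)$ law, the mean of $\tau^\xi$ is $\prod_{j=2}^r(1-\xi/j)$. When $\xi=0$, the mean of $\ln(1/\tau)$ is $H_r-1$.

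Define
$$B(\tau)=\tau^{-\alpha}\int_0^\tau z^\alpha g(z)\,(\alpha\Lambda(z)-c)\,dz.$$
We claim that $0\le B\le\tau\Lambda g$ on $(0,1)$. The integrand changes sign once, from positive to negative, so (8) gives $B\ge0$ and $B(1)=0$.

For the upper bound, let $D=\tau^\alpha(\tau\Lambda g-B)$. It tends to zero at both endpoints, and
$$D'=\tau^\alpha g\Big[\Lambda-\tau^\xi+c-(r-2)\frac{\tau\Lambda}{1-\tau}\Big].$$
The function $\Lambda-\tau^\xi=(\tau\Lambda)'$ is decreasing. Hence $\tau\Lambda$ is concave. It vanishes at $1$, so $\tau\Lambda/(1-\tau)$ is increasing. The bracket is therefore decreasing. Thus $D$ first rises and then falls, and $D\ge0$.

We may now split $g=g_1+g_2$, where $g_2=B/(\tau\Lambda)$ and both parts are nonnegative. Differentiating $B$ gives
$$B'=-\alpha B/\tau+g(\alpha\Lambda-c)=\alpha\Lambda g_1-cg.$$
Integrating from $\tau$ to $1$ yields
$$B(\tau)+\alpha\int_\tau^1\Lambda g_1=c\,(1-\tau)^{r-1}.\tag{9}$$

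**Step (ii): Applying Theorem 4.2.** For $\tau\in(0,1)$, let $S(\tau)=\min\{s\ge0:q(s)\le\tau\}$. Then $S(\tau)\le s$ if and only if $q(s)\le\tau$. So $S(\tau)$ has the law of $u(t)$ when $\tau$ is uniform, and the law of $\sigma$ when $\tau$ has density $g$. With $I=\{s>0:0<q(s)<1\}$,
$$U(S(\tau))=\int_I q(s)\mathbf 1\{q(s)\le\tau\}\,ds,\qquad \mathbb E\,U(\sigma)=\int_I q\,(1-q)^{r-1}\,ds.$$
Theorem 4.2(a) and Tonelli's theorem give
$$\int_0^1R(S(\tau))\,g_1(\tau)\,d\tau\ \ge\ \int_I q(s)\Big(\alpha\int_{q(s)}^1\Lambda g_1\Big)ds.\tag{10}$$

If $S(\tau)>0$ is a continuity point of $q$, then $q(S(\tau))=\tau$. Moreover, the law of $u(t)$ dominates the measure $|q'(s)|\,ds$, which gives no mass to the discontinuities of $q$. Combining these facts with Theorem 4.2(b),
$$\int_0^1R(S(\tau))\,g_2(\tau)\,d\tau\ \ge\ \int_I R\,g_2(q)\,|q'|\,ds\ \ge\ \int_I q\,B(q)\,ds.\tag{11}$$
Adding (10) and (11) and applying (9) gives $\mathbb E\,R(\sigma)\ge c\,\mathbb E\,U(\sigma)$. □

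### B.5 Proofs of Theorems 3.2 and 3.3

*Proof.* By Lemma 4.1 and Proposition 4.4, each buyer's expected payment is at least $c=c_{r,\xi}$ times her expected rent. Her value is the sum of the two. Each mechanism therefore earns at least $c/(1+c)$ of the expected value it delivers. For VCG in the $r$-copy market that value is at least FB, which proves Theorem 3.3.

For TAM, $r=2$ and $c/(1+c)=(1-\xi)/(3-\xi)$. Exchanging $t_i$ and $\tilde t_i$ preserves both the joint distribution and the outcome $\boldsymbol y$ of Proposition 3.1. Since the buyer wins ties against her twin,
$$\mathbb E\,v_i(x_i;t_i)\ge\tfrac12\,\mathbb E\max\{v_i(y_i;t_i),v_i(y_i;\tilde t_i)\}.$$
Summing over $i$ shows that TAM delivers expected value at least $\mathbb E\,W/2\ge\mathrm{FB}/2$. This proves Theorem 3.2. □

### B.6 Proof of Proposition 5.1

*Proof.* Let $\mathcal P_\xi$ be the law on $\mathbb R_+$ with tail $q(s)=(1+\xi s)^{-1/\xi}$, or $e^{-s}$ when $\xi=0$. It is $(-\xi)$-concave [2].

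**(a)** For the menu $\{(0,0),(1,0)\}$ we have $u(t)=t$, and
$$R=sq,\qquad U=\frac{(1+\xi s)\,q}{1-\xi},\qquad |q'|=\frac q{1+\xi s},\qquad\Lambda(q)=\frac s{1+\xi s}.$$
Both parts of Theorem 4.2 hold with equality, taking $\tau=q(s)$ in part (a). So do (10) and (11). Let $\mu_1$ and $\mu_2$ be the means of the largest and second largest of $r$ draws from $\mathcal P_\xi$. It follows that $\mu_2=c(\mu_1-\mu_2)$, that is, $\mu_2/\mu_1=c/(1+c)$ for $c=c_{r,\xi}$.

Take $N$ small buyers with prior $\mathcal P_\xi$ and one large buyer with the fixed value $V=(1-\varepsilon)N\mu_1$. The seller may serve any set of small buyers, or the large buyer alone. A posted price earns $V$.

Let $Z_i$ be the largest value among the copies of small buyer $i$. The $Z_i$ are independent, identically distributed and integrable. Hence the event $\sum_iZ_i-\max_iZ_i>V$ has probability tending to $1$ as $N\to\infty$.

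On this event only small buyers are served, and each winner pays the second largest value among her copies. Off this event, revenue is at most $V+\sum_iZ_i$. That contributes $o(N)$ in expectation, because $N^{-1}\sum_iZ_i$ converges in $L^1$.

Thus VCG earns at most $N\mu_2+o(N)$. With $r=2$, TAM earns at most $N\mu_2/2+o(N)$, by symmetry between a buyer and her twin. Divide by $V$, let $N\to\infty$, and then let $\varepsilon\to0$.

**(b)** Sell one good to one buyer with prior $\mathcal P_\xi$. Then $\mathrm{FB}=1/(1-\xi)$, and a posted price is optimal [20]. The best price is $1/(1-\xi)$. It is accepted with probability $(1-\xi)^{1/\xi}$, or $1/e$ when $\xi=0$. □

### B.7 Proof of Theorem 5.2

*Proof.* Fix $i$ and $\boldsymbol t_{-i}$. Each report of buyer $i$ yields a lottery $\ell$ over $\mathcal B_i$ and an expected payment $\pi$. Collect the entries $(\sum_b\ell(b)a_b,\pi)$ over all reports and all choices $a_b\in A_i(b)$. Add $(0,0)$ and take the closure.

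By truthfulness and IR, the function $u$ of this menu is her utility in $M$, and her payment $p^M$ is at least $p$. Her expected value in $M$ is $\mathbb E\,p^M+\mathbb E\,u$. The fee $s$ earns
$$R^M(s)=\mathbb E[(p^M+s)\mathbf 1\{u\ge s\}]\ \ge\ R(s),$$
where all expectations are conditional on $\boldsymbol t_{-i}$.

**(a)** The integrand is upper semicontinuous in $s$ and is dominated by the integrable function $p^M+u$. Hence $R^M$ is upper semicontinuous and tends to zero at infinity. Choose its smallest maximizer as the fee, and call the maximum $R^*$.

We have $\mathbb E\,p^M=R^M(0)\le R^*$ and $q(s)\le R^*/s$. If $R^*=0$, her expected value is zero. Otherwise $q(eR^*)\le1/e$, so Theorem 4.2(a) gives $U(eR^*)\le R^*$. Therefore
$$\mathbb E\,u\le R^*+\int_{R^*}^{eR^*}\frac{R^*}s\,ds+U(eR^*)\le3R^*.$$
Her expected value is at most $4R^*$. Average over $\boldsymbol t_{-i}$ and sum over $i$.

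**(b)** Let $\sigma=u(\tilde t_i)$, which is computed by evaluating $M$ at $(\tilde t_i,\boldsymbol t_{-i})$. Proposition 4.4 gives $\mathbb E(u-\sigma)^+\le2\,\mathbb E\,R^M(\sigma)$. By symmetry,
$$\mathbb E\min\{u,\sigma\}\le2\,\mathbb E[\sigma\mathbf 1\{u\ge\sigma\}]\le2\,\mathbb E\,R^M(\sigma).$$
Adding the two bounds gives $\mathbb E\,u\le4\,\mathbb E\,R^M(\sigma)$. Charge the fee $\sigma$ with probability $4/5$ and no fee otherwise. This earns at least $(\mathbb E\,u+\mathbb E\,p^M)/5$. □

### B.8 Proof of Proposition 5.3

*Proof.* Normalize the values to have mean $1$, so that $\mathrm{FB}=mH_n$. Let $\boldsymbol x$ be a feasible matrix of allocation probabilities. Since $1-z/2\ge2^{-z}$ on $[0,1]$,
$$\mathbb E\,e^{\langle\boldsymbol t,\boldsymbol x\rangle/2}=\prod_{i,j}(1-x_{ij}/2)^{-1}\le2^m.$$
By Jensen's inequality, the best of $L$ such allocations has expected welfare at most $2\ln(2^mL)$. This also bounds the revenue. Earning $mH_n/6$ therefore requires
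$$\ln L\ge m\Big(\frac{\ln n}{12}-\ln2\Big).\qquad\square$$
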